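\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{Convexity of the Identified Set of Nonparametric Relative Effects\\ in Pre-Post Factorial Designs with Incomplete Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank methods for pre-post factorial designs with partially complete clusters assume that complete and incomplete clusters share their marginal distributions. Without this assumption, the vector of relative effects is a quadratic function of unobserved distributions and is only known to lie in a set. We ask whether an effect that survives every completion of the data must be visible in one fixed contrast. Suppose that each missing value may be any real number in an open interval, which can depend on the observed part of its cluster. If any two of these intervals are nested or disjoint, we prove that the closure of the set of possible effect vectors is convex, so the answer is yes. This covers unrestricted missing values and one-sided restrictions in a common direction. With finitely many observed values and intervals, the set is a polytope described through explicit linear inequalities, and all of its points are attained. The condition is sharp: any two crossing intervals give a non-convex set in some two-arm design. For unrestricted real missing values we obtain the support function in closed form. When the missingness rates are also equal across arms, we find the exact proportion of incomplete clusters from which no data can exclude the hypothesis of no interaction. It is $2/3$ for three arms. If missing values are only required to lie on a finite scale, convexity can fail, but we still determine the range of every contrast.
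\end{abstract}

\noindent\textbf{keywords}: Factorial design, Nonignorable missing data, Nonparametric relative effect, Partial identification, Partially complete clustered data

\section{Introduction}

In a pre-post trial, some clusters are usually seen in only one of the two periods. The reason is often related to the outcome, as when participants leave because their condition has worsened. It is then important to know which conclusions hold whatever the missing values are, or at least for all missing values within plausible limits.

Brunner et al.\ (2017) formulated factorial hypotheses as $\bT\bp=\mathbf 0$, where $\bp$ is the vector of unweighted relative effects and $\bT$ is a projection matrix. Cui et al.\ (2021) studied the Wilcoxon--Mann--Whitney (WMW) effect for partially complete clustered data, and Harrar and Cui (2021) developed estimators and ANOVA-type tests for several arms. Their model gives complete and incomplete clusters the same marginal distributions, which holds when data are missing completely at random. The procedures of Rubarth et al.\ (2022) and Dobler et al.\ (2026) also rely on random missingness.

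Bounds that need no such assumption were developed for randomized experiments by Horowitz and Manski (2000). For ranks, Zeng et al.\ (2024) bounded the two-sample WMW statistic over all imputations, and Xu and Tan (2026) gave sharp bounds for a single WMW effect from binned data. These rank results concern one number that is monotone in each unknown value. For vector parameters, convex identified sets arise when the parameter is an expectation of the unknown values (Beresteanu and Molinari, 2008), because completions can then be averaged.

Neither argument applies to $\bp$. An interaction contrast need not be monotone in a missing value. Also, the missing values enter both the distribution being compared and the reference distribution, so averaging two completions does not average their effect vectors. This raises a question that, to our knowledge, has not been asked: \emph{if every completion of the incomplete clusters shows an interaction, is there one contrast that shows it every time?} If not, a trial could establish that the arms change differently while being unable to establish any particular difference. We show that the answer is yes when the intervals that restrict the missing values are nested or disjoint, and that it can be no when two of them cross.

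Our proof uses ideas from scheduling and optimal transport. The inequalities in Theorem~\ref{thm:linear} are versions of the parallel inequalities for a single machine (Queyranne, 1993; Goemans, 1996). Nested intervals induce a series-parallel order. For such orders the convex hull of the schedules is known (von Arnim et al., 1990; Queyranne and Wang, 1991), and Lawler (1978) showed how to optimize one linear objective. What we add is that every point of the hull comes from a single completion, and that this property characterizes nested intervals. Our insertion step is the shadow of an atom in the sense of Beiglb\"ock and Juillet (2016).

Section~\ref{sec:example} gives a motivating example, and Section~\ref{sec:model} states the model and hypotheses. The convexity theorem and its converse are proved in Section~\ref{sec:theory}. Section~\ref{sec:unrestricted} derives explicit results for unrestricted missing values, and Section~\ref{sec:estimation} treats estimation. Section~\ref{sec:discussion} concludes. One technical lemma is proved in the Appendix.

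\section{Motivating Example}\label{sec:example}

The wood smoke trial analyzed by Harrar and Cui (2021) has three arms with 40, 16 and 42 children. Of these, 3, 2 and 7 have no post-intervention data, and one child has no pre-intervention data. The main question is whether the change in quality of life depends on the arm. A customary sensitivity analysis would replace the missing scores by very high or very low values.

The following artificial example shows that this is not enough. Let $F_{jl}$ be the distribution in arm $j$ and period $l$, let $G$ be the average of the six distributions, and let $p_{jl}=\int G\,dF_{jl}$. Integration by parts gives
\[
(p_{12}-p_{11})-(p_{22}-p_{21})=\int D\,dG,\qquad D=F_{11}-F_{12}-F_{21}+F_{22}.
\]
Suppose that everyone in arm 1 moves from 1 to 2 and everyone in arm 2 moves from 3 to 4. In arm 3, a fraction $\varepsilon$ of the post-intervention values is missing, a fraction $\eta\in(0,\varepsilon)$ equals $1.5$, and all other values equal 0. Every imputation by extreme values gives the contrast the value $\eta/6>0$. Imputing $3.5$ gives $(\eta-\varepsilon)/6<0$. Thus the sign is reversed by moderate values in an arm that does not even appear in the contrast.

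\section{Nonparametric Model and Hypothesis}\label{sec:model}

\subsection{Statistical Model}

There are $T\ge2$ arms and two periods. We number the cells $(j,l)$ as $i=1,\dots,d$, where $d=2T$. Let $F_i$ be the distribution of the response, observed or not, at a uniformly chosen visit of a randomly chosen cluster. We use one symbol for a finite measure and for its normalized distribution function $F=(F^-+F^+)/2$, the mean of the left- and right-continuous versions. The relative effects are
\[
p_i=\int G\,dF_i,\qquad G=\frac1d\sum_{k=1}^dF_k,\qquad \bp=(p_1,\dots,p_d)^\top .
\]

What is known about a response is described by its \emph{record} $R$. The record is the singleton $\{x\}$ if the value $x$ is observed. Otherwise it is a nonempty open interval, possibly unbounded, called a \emph{missing interval}. Let $\Lambda_i$ be the distribution of the record in cell $i$, and let $\Lambda=(\Lambda_1,\dots,\Lambda_d)$.

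A \emph{completion} assigns measurably, to each cell and each record, a probability distribution concentrated on that record. Averaging over $\Lambda_i$ gives $F_i$. The cells can be completed separately, because the dependence within a cluster is unrestricted. The \emph{identified set} $\cP=\cP(\Lambda)$ is the closure of the set of vectors $\bp$ given by completions.

\begin{assumption}\label{as:nested}
There is a family of open intervals, any two of which are nested or disjoint, that almost surely contains the missing intervals of all cells.
\end{assumption}

\begin{assumption}\label{as:finite}
Each $\Lambda_i$ is concentrated on finitely many records.
\end{assumption}

Assumption~\ref{as:nested} holds in the following situations.
\begin{enumerate}
\item[(a)] Nothing is assumed about the missing values, so every missing interval is $\R$.
\item[(b)] Every missing interval has the form $(-\infty,u)$ with $u\le\infty$. For example, a child who drops out is assumed to score below her best baseline visit plus a margin, and nothing is assumed about missing baselines. The mirror image is covered as well.
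\item[(c)] Ordinal categories are viewed as intervals of a continuous latent response, and missing values are unrestricted. In this case $\bp$ refers to the latent response.
\end{enumerate}
A two-sided restriction such as $|\text{post}-\text{pre}|<1$ generally violates it. Assumption~\ref{as:finite} holds for every sample and is used only where stated.

\subsection{Hypotheses}

Let $\bT$ be an orthogonal projection with $\bT\mathbf 1=\mathbf 0$. The hypothesis $\bT\bp=\mathbf 0$ is \emph{excluded} if no point of $\cP$ satisfies it. A contrast $\bc$ is \emph{signed} if $\min_{\bp\in\cP}\bc^\top\bp>0$. A signed contrast with $\bc=\bT\bc$ excludes the hypothesis, and our question is whether the converse holds. For the hypothesis of no interaction, these contrasts are
\begin{equation}\label{eq:interaction}
c_{j2}=-c_{j1}=\gamma_j,\qquad \sum_{j=1}^T\gamma_j=0 .
\end{equation}

\section{Identification Theory}\label{sec:theory}

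\subsection{A Linear Description}

Suppose that Assumption~\ref{as:finite} holds. Let $z_1<\dots<z_K$ be the observed values together with the finite endpoints of the missing intervals, and put $z_0=-\infty$ and $z_{K+1}=\infty$. We divide the pooled population into \emph{classes}. Each class $u$ has a mass $\pi_u$ and, under a completion, a \emph{position} $y_u$.
\begin{itemize}
\item The observed class $m\in\{1,\dots,K\}$ has record $\{z_m\}$, mass $\pi_m=d^{-1}\sum_i\Lambda_i(R=\{z_m\})\ge0$ and position $y_m=G(z_m)$. We set $\nu_m=\delta_{z_m}$.
\item The missing class $u=(i,I)$ has record $I$, mass $\pi_u=d^{-1}\Lambda_i(R=I)>0$ and position $y_u=\int G\,d\nu_u$. Here $\nu_u$ is the distribution that the completion assigns to $I$ in cell $i$.
\end{itemize}
Then $G=\sum_u\pi_u\nu_u$, and $\bp$ is linear in the positions:
\begin{equation}\label{eq:py}
p_i=\sum_m\Lambda_i(R=\{z_m\})\,y_m+\sum_I\Lambda_i(R=I)\,y_{(i,I)} .
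\end{equation}
Write $a_m=y_m-\pi_m/2$, $b_m=y_m+\pi_m/2$, $b_0=0$, $a_{K+1}=1$ and $\pi(S)=\sum_{u\in S}\pi_u$.

\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{as:nested} and~\ref{as:finite}, a real vector $(y_u)$ is the vector of positions of a completion if and only if
\begin{equation}\label{eq:order}
b_m\le a_{m+1},\qquad m=0,\dots,K,
\end{equation}
and, for every missing interval $I=(z_r,z_s)$ and every set $S$ of classes whose records are contained in $I$,
\begin{equation}\label{eq:window}
\pi(S)\Big\{b_r+\frac{\pi(S)}2\Big\}\le\sum_{u\in S}\pi_uy_u\le\pi(S)\Big\{a_s-\frac{\pi(S)}2\Big\}.
\end{equation}
These inequalities are linear in $(y_u)$. Hence $\cP$ is a convex polytope, and each of its points is given by a completion.
\end{theorem}

\begin{proof}
\emph{Necessity.} The jump of $G$ at $z_m$ is at least $\pi_m$, so $G^-(z_m)\le a_m$ and $b_m\le G^+(z_m)$. This gives (\ref{eq:order}). Let $\sigma=\sum_{u\in S}\pi_u\nu_u$. Then $\int\sigma\,d\sigma=\pi(S)^2/2$, and therefore
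\[
\sum_{u\in S}\pi_uy_u=\int G\,d\sigma=\frac{\pi(S)^2}2+\int(G-\sigma)\,d\sigma .
\]
The measure $G-\sigma$ is nonnegative, has total mass $1-\pi(S)$ and agrees with $G$ outside $I$. Its distribution function thus satisfies $b_r\le(G-\sigma)(x)\le a_s-\pi(S)$ for $x\in I$. Since $\sigma$ is concentrated on $I$, (\ref{eq:window}) follows.

\emph{Sufficiency.} Let $(y_u)$ satisfy the inequalities. We first arrange the classes on an auxiliary line, ignoring those of mass zero. A \emph{layout} of a set of classes consists of sets $E_u\subset\R$ with disjoint interiors. Each $E_u$ is a finite union of nondegenerate compact intervals, with length $\pi_u$ and barycenter $y_u$. For an observed class we require $E_m=[a_m,b_m]$. A layout is \emph{solid} if each $E_u$ lies in one connected component of the union of all the sets. We call $[b_r,a_s]$ the \emph{window} of $I=(z_r,z_s)$.

\emph{Step 1: any missing class $u$ can be added to a solid layout.} For $\tau\in\R$, take the first $\pi_u$ units of unoccupied length to the right of $\tau$. The barycenter of this set is continuous in $\tau$ and tends to $\pm\infty$ as $\tau\to\pm\infty$. Choose $\tau$ so that it equals $y_u$, and call the set $E_u$. All points between the two ends of $E_u$ are now occupied, and existing components can only merge. The new layout is therefore solid.

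\emph{Step 2: a solid layout of classes with records contained in $I$ lies in the window of $I$.} Let $[\alpha,\beta]$ be a component. By solidity it is the union of the sets $E_u$ over some set $S$ of classes. Hence $\beta-\alpha=\pi(S)>0$ and
\[
\sum_{u\in S}\pi_uy_u=\int_\alpha^\beta t\,dt=\pi(S)\Big\{\alpha+\frac{\pi(S)}2\Big\}=\pi(S)\Big\{\beta-\frac{\pi(S)}2\Big\}.
\]
Comparison with (\ref{eq:window}) gives $b_r\le\alpha$ and $\beta\le a_s$.

\emph{Step 3: induction.} Proceeding from smaller to larger missing intervals $I$, we construct a solid layout of all classes with records contained in $I$. By Assumption~\ref{as:nested}, the maximal missing intervals strictly contained in $I$ are pairwise disjoint. Their layouts have been constructed and lie in their windows by Step 2. By (\ref{eq:order}), these windows and the blocks $[a_m,b_m]$ of the remaining points $z_m\in I$ have disjoint interiors. Together, these layouts and blocks form a solid layout. Add the classes $(i,I)$ one at a time by Step 1. Sets already placed are never moved.

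Finally, combine in the same way the layouts of the maximal missing intervals and the blocks outside them. The result is a layout of all classes in which $E_{(i,I)}$ lies in the window of $I$. It is contained in $[0,1]$ by (\ref{eq:order}) and has total length 1, so it covers $[0,1]$.

\emph{Step 4: return to the response scale.} Define a nondecreasing function $\psi$ on $[0,1]$, apart from finitely many points, as follows. It equals $z_m$ on $(a_m,b_m)$, and it maps each nonempty gap $(b_m,a_{m+1})$ increasingly and bijectively onto $(z_m,z_{m+1})$. Let $\nu_u$ be the image under $\psi$ of the uniform distribution on $E_u$.

For $u=(i,I)$, almost all of $E_u$ lies in gaps inside the window of $I$, so $\nu_u(I)=1$. We have thus defined a completion. Its pooled distribution $G$ is the image of the uniform distribution on $[0,1]$. Consequently $G(z_m)=(a_m+b_m)/2=y_m$, and $G(\psi(t))=t$ on the gaps. The position of a missing class is therefore the barycenter of $E_u$, which is $y_u$.

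The last assertion follows from (\ref{eq:py}), since all positions lie in $[0,1]$.
\end{proof}

\subsection{Convexity}

To remove Assumption~\ref{as:finite}, we need continuity of $\cP$ in $\Lambda$. Define
\[
\rho(\Lambda_i,\Lambda_i')=\sup_J\big|\Lambda_i(R\subset J)-\Lambda_i'(R\subset J)\big|,
\]
where $J$ ranges over intervals of all kinds, including singletons. Let $d_H$ be the Hausdorff distance for the maximum norm. The next lemma needs neither assumption and is proved in the Appendix.

\begin{lemma}\label{lem:stability}
$d_H\{\cP(\Lambda),\cP(\Lambda')\}\le2\max_i\rho(\Lambda_i,\Lambda_i')$.
\end{lemma}

Each event $\{R\subset J\}$ is the intersection of the corresponding events for an upper and a lower half-line. Each of these two families is linearly ordered by inclusion, so the events form a Vapnik--Chervonenkis class of dimension at most two. By the maximal inequality for such classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14), the empirical distribution $\Lambda_i^{(n)}$ of $n$ independent records satisfies
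\begin{equation}\label{eq:vc}
E\,\rho(\Lambda_i^{(n)},\Lambda_i)\le C_0/\sqrt n
\end{equation}
for an absolute constant $C_0$.

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{as:nested}, the set $\cP$ is convex, and
\begin{equation}\label{eq:minimax}
\min_{\bp\in\cP}\|\bT\bp\|_2=\max_{\bc=\bT\bc,\ \|\bc\|_2\le1}\ \min_{\bp\in\cP}\bc^\top\bp .
\end{equation}
In particular, the hypothesis $\bT\bp=\mathbf 0$ is excluded if and only if some contrast $\bc=\bT\bc$ is signed.
\end{theorem}

\begin{proof}
By (\ref{eq:vc}), there are realizations of $\Lambda^{(n)}$ that converge to $\Lambda$ in $\rho$ and satisfy both assumptions. Their identified sets are convex by Theorem~\ref{thm:linear} and converge to $\cP$ by Lemma~\ref{lem:stability}. A closed Hausdorff limit of convex sets is convex.

The Cauchy--Schwarz inequality gives ``$\ge$'' in (\ref{eq:minimax}). Let $\mathbf q$ be the point of the compact convex set $\bT\cP$ nearest to the origin. Then $\mathbf q^\top\bp=\mathbf q^\top\bT\bp\ge\|\mathbf q\|_2^2$ on $\cP$. Equality is therefore attained at $\bc=\mathbf q/\|\mathbf q\|_2$, or at $\bc=\mathbf 0$ if $\mathbf q=\mathbf 0$.
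\end{proof}

\subsection{Crossing Intervals}

Two intervals \emph{cross} if they intersect and neither contains the other. The next theorem shows that a family of missing intervals guarantees convexity only if it has no crossing pair. Write $w(F,F')=\int F\,dF'$.

\begin{theorem}\label{thm:cross}
Let $I$ and $I'$ be crossing open intervals, and let $0<\varepsilon\le1$. There is a two-arm design with complete baselines, dropout probability $\varepsilon$ in each arm and missing intervals $I$ and $I'$, for which $\cP$ is not convex.
\end{theorem}

\begin{proof}
After an affine change of scale and possibly an exchange of names, $I=(s,1)$ and $I'=(0,t)$ with $-\infty\le s<0$ and $1<t\le\infty$. Let all observed values be 0 in arm 1 and 1 in arm 2. The dropouts of arm 1 have record $I$, and those of arm 2 have record $I'$. A completion is a pair of distributions $\nu$ on $I$ and $\nu'$ on $I'$. Put
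\[
v_1=w(\delta_0,\nu),\qquad v_2=w(\nu',\delta_1),\qquad v_3=w(\nu',\nu).
\]
Direct calculation gives
\begin{align*}
4p_{11}&=1+\varepsilon/2-\varepsilon v_1, & 4p_{12}&=1-\varepsilon/2+\varepsilon v_1+\varepsilon^2v_3,\\
4p_{21}&=3-\varepsilon/2+\varepsilon v_2, & 4p_{22}&=3+\varepsilon/2-\varepsilon v_2-\varepsilon^2v_3 .
\end{align*}
Thus $\bp$ is an injective affine function of $\mathbf v=(v_1,v_2,v_3)$. Let $U\sim\nu$ and $V\sim\nu'$ be independent. If $V\le U$, then $U>0$ and $V<1$. Hence
\[
v_3\le P(U>0)\,P(V<1)\le v_1v_2,
\]
and the inequality $v_3\le v_1v_2$ persists in the closure. Completions with $U<0$ and $V>1$ give $\mathbf v=(0,0,0)$. Completions with $0<V<U<1$ give $\mathbf v=(1,1,1)$. The midpoint of these two points violates the inequality.
\end{proof}

With $I=(-1,1)$ and $I'=(0,2)$, the design in this proof merely assumes that no dropout changes by one unit or more.

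The same intervals give a negative answer to our question about interactions. Let $H_1,\dots,H_4$ be $\delta_0,\nu,\nu',\delta_1$. Their relative effects among themselves are
\[
\mathbf q(\mathbf v)=\tfrac14\big(\tfrac32-v_1,\ \tfrac12+v_1+v_3,\ \tfrac72-v_2-v_3,\ \tfrac52+v_2\big).
\]
Take four arms with all baseline values equal to $-4$, and let
\[
F_{j2}=\tfrac12H_j+\omega_j\delta_3+(\tfrac12-\omega_j)\delta_{-3},\qquad (\omega_1,\dots,\omega_4)=(8,7,5,4)/24 .
\]
Then $p_{j1}=1/4$ and $p_{j2}=3/4+\{q_j(\mathbf v)-q_j(\frac12,\frac12,\frac12)\}/8$. No interaction would require $\mathbf v=(\frac12,\frac12,\frac12)$, so that hypothesis is excluded. However, every interaction contrast takes opposite values at $\mathbf v=(0,0,0)$ and $\mathbf v=(1,1,1)$, so none is signed.

\section{Unrestricted Missing Values}\label{sec:unrestricted}

\subsection{The Support Function}

Let every missing interval be $\R$. Then $F_i=\mu_i+\varepsilon_i\nu_i$, where $\varepsilon_i$ is the probability of a missing value, $\mu_i$ is the observed part with mass $1-\varepsilon_i$, and $\nu_i$ is an arbitrary distribution. For finite measures define
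\[
\langle\mu,\mu'\rangle=\iint\operatorname{sign}(x-x')\,\mu(dx)\,\mu'(dx').
\]
For $\bc\in\R^d$, put
\[
L(\bc)=\sum_{i<k}(c_i-c_k)\langle\mu_i,\mu_k\rangle,\qquad \phi_i(x)=\sum_k(c_i-c_k)\langle\delta_x,\mu_k\rangle .
\]
Since $p_i-\frac12=(2d)^{-1}\sum_k\langle F_i,F_k\rangle$ and the bracket is antisymmetric,
\begin{align}
2d\,\bc^\top(\bp-\tfrac12\mathbf 1)&=\sum_{i<k}(c_i-c_k)\langle F_i,F_k\rangle\notag\\
&=L(\bc)+\sum_i\varepsilon_i\int\phi_i\,d\nu_i+\sum_{i<k}\varepsilon_i\varepsilon_k(c_i-c_k)\langle\nu_i,\nu_k\rangle .\label{eq:expand}
\end{align}
Let $h(\bc)$ be the supremum of (\ref{eq:expand}) over all completions, and let $\be_i$ be the $i$th unit vector.

\begin{theorem}\label{thm:support}
If every missing interval is $\R$, then
\begin{equation}\label{eq:h}
h(\bc)=L(\bc)+\sum_i\varepsilon_i\sup_{x\in\R}\phi_i(x)+\sum_{i<k}\varepsilon_i\varepsilon_k|c_i-c_k| .
\end{equation}
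The set $2d(\cP-\frac12\mathbf 1)$ is the Minkowski sum
\[
\sum_{i<k}\langle\mu_i,\mu_k\rangle(\be_i-\be_k)
+\sum_i\varepsilon_i\,\overline{\operatorname{conv}}\Big\{\sum_k\langle\delta_x,\mu_k\rangle(\be_i-\be_k):x\in\R\Big\}
+\sum_{i<k}\varepsilon_i\varepsilon_k[\be_k-\be_i,\ \be_i-\be_k].
\]
The hypothesis $\bT\bp=\mathbf 0$ is excluded if and only if $h(\bc)<0$ for some $\bc=\bT\bc$.
\end{theorem}

\begin{proof}
Bounding each term of (\ref{eq:expand}) gives ``$\le$'' in (\ref{eq:h}). For the reverse inequality, fix $\eta>0$. At every point, $\phi_i$ is the mean of its one-sided limits. The set where $\phi_i>\sup\phi_i-\eta/d$ is therefore infinite, and we can choose distinct points $x_1,\dots,x_d$ from these sets.

Now $\phi_i=c_iM-N$, where $N$ does not depend on $i$ and $M(x)=\sum_k\langle\delta_x,\mu_k\rangle$ is nondecreasing. Reassign the chosen points to the cells in increasing order of $c_i$. By the rearrangement inequality, $\sum_i\phi_i(x_i)$ does not decrease. Hence $\phi_i(x_i)>\sup\phi_i-\eta$ for every $i$ after the reassignment. With $\nu_i=\delta_{x_i}$, the last sums in (\ref{eq:expand}) and (\ref{eq:h}) are equal. Letting $\eta\to0$ proves (\ref{eq:h}).

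The Minkowski sum is compact and convex and has support function $h$. By Theorem~\ref{thm:convex}, the same is true of $2d(\cP-\frac12\mathbf 1)$, so the two sets coincide. The last assertion also follows from that theorem.
\end{proof}

If $\bc$ takes only two values, each $\phi_i$ is monotone and extreme imputations give the exact range. This covers the time effect, the main effect of one arm, and the interaction of two arms in a two-arm design. For other contrasts the supremum in (\ref{eq:h}) can lie inside the range of the data, as in Section~\ref{sec:example}.

\subsection{How Many Incomplete Clusters Can Hide Every Interaction}

Suppose that the probabilities $\varepsilon_{\rm pre}$ and $\varepsilon_{\rm post}$ of a missing value do not depend on the arm, and that $\kappa=\varepsilon_{\rm pre}+\varepsilon_{\rm post}\le1$. When only whole periods are missing and every cluster is seen at least once, $\kappa$ is the proportion of incomplete clusters. Define
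\[
\kappa_T=\frac{3T-2-\sqrt{5T^2-8T+4}}{T}.
\]
Thus $\kappa_2=2-\sqrt2$, $\kappa_3=2/3$, and $\kappa_T\to3-\sqrt5$ as $T\to\infty$.

\begin{theorem}\label{thm:threshold}
Let every missing interval be $\R$, with missingness rates as above.
\begin{enumerate}
\item[(a)] If $\kappa\ge\kappa_T$, then $\cP$ contains a vector without interaction, whatever the observed distributions are. Under Assumption~\ref{as:finite}, some completion has exactly zero interaction.
\item[(b)] If $\kappa<\kappa_T$, there are observed distributions that exclude the hypothesis of no interaction.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bc$ satisfy (\ref{eq:interaction}), and put $A=\sum_j|\gamma_j|$ and $\Gamma=\sum_{i<k}|c_i-c_k|$. We have $\sum_kc_k(1-\varepsilon_k)=0$ and $\sum_k(1-\varepsilon_k)=T(2-\kappa)$. Letting $x\to\pm\infty$ in $\phi_i(x)$ gives the first of the bounds
\begin{equation}\label{eq:twobounds}
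\sup\phi_i\ge T(2-\kappa)|c_i|,\qquad L(\bc)\ge-\sum_{i<k}(1-\varepsilon_i)(1-\varepsilon_k)|c_i-c_k|,
\end{equation}
and the second is immediate. The entries of $\bc$ are symmetric about zero, so $\sum_k|c_i-c_k|$ is the same for the two cells of an arm. Hence $\sum_{i<k}(\varepsilon_i+\varepsilon_k)|c_i-c_k|=\kappa\Gamma$. Substitution in (\ref{eq:h}) yields
\[
h(\bc)\ge T\kappa(2-\kappa)A-(1-\kappa)\Gamma .
\]
Order the arms so that $|\gamma_1|\ge\dots\ge|\gamma_T|$. Since the $\gamma_j$ sum to zero, $|\gamma_1|\le A/2$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_j\{4(T-j)+2\}|\gamma_j|\le(4T-2)|\gamma_1|+(4T-6)(A-|\gamma_1|)\le4(T-1)A,
\end{equation}
and
\begin{equation}\label{eq:final}
h(\bc)\ge A\{T\kappa(2-\kappa)-4(T-1)(1-\kappa)\}.
\end{equation}
The expression in braces is strictly increasing on $[0,1]$ and vanishes at $\kappa_T$. Part (a) now follows from Theorems~\ref{thm:support} and~\ref{thm:linear}.

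For (b), take $(\gamma_1,\dots,\gamma_T)=(1,-1,0,\dots,0)$, which gives equality in (\ref{eq:Gamma}). Let all observed values in cell $k$ equal $-c_k$. The second bound in (\ref{eq:twobounds}) is then an equality. As $x$ increases, it passes the observed values in decreasing order of $c_k$. So $\phi_i$ is first nonincreasing and then nondecreasing, and the first bound is an equality too. Thus (\ref{eq:final}) is an equality, and $h(\bc)<0$.
\end{proof}

The inequalities in this proof only show that no single contrast is signed. It is convexity that supplies one completion in which all interaction contrasts vanish together.

\subsection{Finite Scales}

Suppose now that the missing values must lie on a finite scale and are otherwise unrestricted. Such completions are also real-valued completions, so the set in Theorem~\ref{thm:support} is an outer bound. It need not be sharp, because ties can no longer be broken.

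\begin{theorem}\label{thm:ordinal}
Let all responses take values in a finite set $\mathcal Z\subset\R$.
\begin{enumerate}
\item[(a)] Number the cells so that $c_1\le\dots\le c_d$. The maximum of (\ref{eq:expand}) over all distributions $\nu_1,\dots,\nu_d$ on $\mathcal Z$ is
\[
L(\bc)+\max_{\substack{x_1\le\dots\le x_d\\ x_i\in\mathcal Z}}\Big[\sum_i\varepsilon_i\phi_i(x_i)+\sum_{i<k}\varepsilon_i\varepsilon_k(c_k-c_i)\mathbf 1\{x_i<x_k\}\Big].
\]
\item[(b)] The set of possible vectors $\bp$ can be non-convex for two arms, three categories and any dropout probability $\varepsilon\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Both sides are continuous in $\bc$, so we may assume that the $c_i$ are distinct. Since (\ref{eq:expand}) is affine in each $\nu_i$, it has a maximizer with $\nu_i=\delta_{x_i}$ for all $i$. It suffices to show that these points can be taken in nondecreasing order. Cells with $\varepsilon_i=0$ can be placed at will.

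Let $i<k$ with $\varepsilon_i,\varepsilon_k>0$, and let $F_1,\dots,F_d$ be the maximizing completion. The point $x_i$ maximizes $\Phi_i(x)=\sum_r(c_i-c_r)\langle\delta_x,F_r\rangle$ on $\mathcal Z$, and $x_k$ maximizes $\Phi_k$. Because $\Phi_k-\Phi_i=d(c_k-c_i)(2G-1)$, it follows that $G(x_k)\ge G(x_i)$. As $G$ has an atom at $x_i$, this forces $x_k\ge x_i$.

(b) Let $\mathcal Z=\{-1,0,1\}$. Cells 1 and 2 are the pre- and post-intervention cells of one arm, with all observed values equal to $-1$. Cells 4 and 3 are those of the other arm, with all observed values equal to $1$. Only cells 2 and 3 have missing values. Take $\bc=(-1-\varepsilon,-1,1,1+\varepsilon)^\top$ and impute $x_2$ and $x_3$.

The loss $\sum_{i<k}(c_k-c_i)(1-\langle F_k,F_i\rangle)-2\varepsilon(1-\varepsilon)$ equals $\varepsilon^2$ at $(x_2,x_3)=(-1,0)$ and at $(0,1)$. It equals $2\varepsilon^2$ at $(-1,1)$ and is at least $2\varepsilon^2$ when $x_3\le x_2$. A general completion averages this loss over $\nu_2\otimes\nu_3$. A product measure concentrated on the two best pairs is a point mass. Hence $\bc^\top\bp$ is maximized by exactly two completions. Their values of $p_1$ differ, so the midpoint of their effect vectors is not attainable.
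\end{proof}

In (a), cells with a common imputed value form consecutive runs, and the objective is a constant plus a sum over these runs. Dynamic programming therefore finds the maximum in time polynomial in $d$ and $|\mathcal Z|$. Applying the result to $\bc$ and $-\bc$ gives the exact range of the contrast.

\section{Estimation and Computation}\label{sec:estimation}

Suppose that arm $j$ has $n_j$ independent and identically distributed clusters, and put $n=\min_jn_j$. In each period, a cluster contributes a finite nonempty list of records. An entirely missing period contributes one missing interval. Let $\widehat\Lambda_{jl}$ be the average over the clusters of the empirical distributions of these lists, so that $E\widehat\Lambda_{jl}=\Lambda_{jl}$. We estimate $\cP$ by $\widehat\cP=\cP(\widehat\Lambda)$.

\begin{theorem}\label{thm:estimation}
There is an absolute constant $C$ such that, for $0<\alpha<1$, for any cluster sizes and for any dependence within clusters,
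\[
P\Big\{d_H(\widehat\cP,\cP)>\frac{C+\sqrt{2\log(d/\alpha)}}{\sqrt n}\Big\}\le\alpha .
\]
\end{theorem}

\begin{proof}
Select one record uniformly from each list in cell $i=(j,l)$. The selected records are independent with distribution $\Lambda_i$. Given the data, their empirical distribution has expectation $\widehat\Lambda_i$. Jensen's inequality and (\ref{eq:vc}) give $E\rho(\widehat\Lambda_i,\Lambda_i)\le C_0/\sqrt{n_j}$. Replacing one cluster changes $\rho$ by at most $1/n_j$. By the bounded differences inequality, $\rho$ exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. A union bound over the cells and Lemma~\ref{lem:stability} finish the proof, with $C=2C_0$.
\end{proof}

Under Assumption~\ref{as:nested}, deciding whether $\widehat\cP$ contains a point with $\bT\bp=\mathbf 0$ is a linear program by Theorem~\ref{thm:linear}. Its exponentially many constraints can be checked by sorting. Indeed, the slack in the lower inequality of (\ref{eq:window}) is
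\[
\sum_{u\in S}\pi_u(y_u-b_r)-\frac{\pi(S)^2}2=\min_{\tau\in\R}\Big\{\sum_{u\in S}\pi_u(y_u-b_r-\tau)+\frac{\tau^2}2\Big\}.
\]
It is therefore smallest for a set of the form $\{u:y_u<b_r+\tau\}$ among the classes contained in $I$. The upper inequality is symmetric. Since a violated constraint can be found in polynomial time, the program is solvable in polynomial time for rational input (Gr\"otschel et al., 1988). Steps 1--4 in the proof of Theorem~\ref{thm:linear} turn any solution into an explicit completion.

\section{Discussion and Conclusion}\label{sec:discussion}

Relative effects depend quadratically on the unobserved distributions. Nevertheless, their identified set is convex when the missing values range over open intervals that are nested or disjoint. A sensitivity analysis of a factorial hypothesis then has two possible outcomes. Either one contrast keeps its sign under all completions, or completions satisfy the hypothesis to any desired accuracy. For a sample, the second outcome comes with a completion that satisfies it exactly.

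The observed half of an incomplete cluster is a natural source of restrictions on the missing half, and the form of these restrictions matters. One-sided limits in a common direction preserve convexity. Two-sided limits on the change can destroy it, even with two arms and a small dropout rate. A finite response scale can destroy it as well, although the ranges of single contrasts remain available when no further restrictions are imposed.

Our results concern identification and estimation. Theorem~\ref{thm:estimation} is not intended to give tight critical values, and we have not constructed a test with exact asymptotic level. Such a test would need the limit distribution of the left side of (\ref{eq:minimax}) with $\widehat\cP$ in place of $\cP$. It would also be useful to describe the full identified set on a finite scale.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
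\noindent\hspace*{-1.5em}Beiglb\"ock, M. and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability} 44, 42--106.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. \emph{Econometrica} 76, 763--814.

Brunner, E., F. Konietschke, M. Pauly, and M. L. Puri (2017). Rank-based procedures in factorial designs: Hypotheses about non-parametric treatment effects. \emph{Journal of the Royal Statistical Society B} 79, 1463--1485.

Cui, Y., F. Konietschke, and S. W. Harrar (2021). The nonparametric Behrens--Fisher problem in partially complete clustered data. \emph{Biometrical Journal} 63, 148--167.

Dobler, D., J.-T. Kuhn, L. Amro, and P. Sattler (2026). Quasi-randomization inference for multivariate Mann-Whitney effects: potential finite-sample validity and random missingness. arXiv:2609.07435.

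Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7, 1073--1082.

Goemans, M. X. (1996). A supermodular relaxation for scheduling with release dates. In \emph{Integer Programming and Combinatorial Optimization}, LNCS 1084, pp.\ 288--300. Springer.

Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Harrar, S. W. and Y. Cui (2021). Nonparametric method for clustered data in pre-post factorial design. arXiv:2104.04966.

Horowitz, J. L. and C. F. Manski (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. \emph{Journal of the American Statistical Association} 95, 77--84.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. \emph{Annals of Discrete Mathematics} 2, 75--90.

Queyranne, M. (1993). Structure of a simple scheduling polyhedron. \emph{Mathematical Programming} 58, 263--285.

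Queyranne, M. and Y. Wang (1991). Single-machine scheduling polyhedra with precedence constraints. \emph{Mathematics of Operations Research} 16, 1--20.

Rubarth, K., M. Pauly, and F. Konietschke (2022). Ranking procedures for repeated measures designs with missing data: Estimation, testing and asymptotic theory. \emph{Statistical Methods in Medical Research} 31, 105--118.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

von Arnim, A., U. Faigle, and R. Schrader (1990). The permutahedron of series-parallel posets. \emph{Discrete Applied Mathematics} 28, 3--9.

Xu, H. and T. Tan (2026). Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458.

Zeng, Y., N. M. Adams, and D. A. Bodenham (2024). On two-sample testing for data with arbitrarily missing values. arXiv:2403.15327.
\par\endgroup

\section{Appendix}

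\subsection{Proof of Lemma~\ref{lem:stability}}

Let $\delta=\max_i\rho(\Lambda_i,\Lambda_i')$ and $\eta>0$. Fix a cell and drop its index. Given a completion $F'$ of $\Lambda'$, we construct a completion $F$ of $\Lambda$ with $\sup_x|F(x)-F'(x)|\le\delta+\eta$.

Partition $\R$ into consecutive pieces $J_1,\dots,J_N$, each a singleton or an open interval, so that each open piece has $F'$-probability at most $\eta$. For $0\le r\le s\le N$, put
\[
A(s)=F'(J_1\cup\dots\cup J_s),\qquad \ell(r,s)=\Lambda(R\subset J_{r+1}\cup\dots\cup J_s).
\]
Then $\ell(r,r)=0$, $\ell(0,N)=1$, and $\ell(r,s)+\ell(s,t)\le\ell(r,t)$ for $r\le s\le t$. Since $F'$ is a completion of $\Lambda'$, we also have $A(s)-A(r)\ge\ell(r,s)-\delta$. Define
\[
B_1(s)=\max_{0\le r\le s}\{A(r)+\ell(r,s)\},\qquad B_2(s)=1-\ell(s,N),\qquad B=\min(B_1,B_2).
\]
By superadditivity, $B_1$ and $B_2$ have increments at least $\ell(s,t)$ between $s$ and $t$. The same then holds for their minimum:
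\begin{equation}\label{eq:hall}
B(t)-B(s)\ge\ell(s,t),\qquad s\le t .
\end{equation}
Moreover, $A\le B_1\le A+\delta$ and $B_2\ge A-\delta$. Hence $|B-A|\le\delta$, $B(0)=0$ and $B(N)=1$.

Group the records according to the pieces that they meet. By the supply--demand theorem (Gale, 1957), the mass of these groups can be distributed over those pieces, with $J_s$ receiving $B(s)-B(s-1)$, provided that every union of pieces is assigned at least the probability of the records contained in it. Records are connected, so both quantities are additive over the maximal runs of consecutive pieces in the union. The condition therefore reduces to (\ref{eq:hall}).

When a record $R$ is sent to $J_s$, impute a point of $R\cap J_s$, chosen measurably from the endpoints of this intersection. This defines a completion $F$ with $F(J_1\cup\dots\cup J_s)=B(s)$. At a singleton piece, $|F-F'|\le\delta$. On an open piece, monotonicity gives $|F-F'|\le\delta+\eta$.

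Carry out this construction in every cell. Integration by parts gives
\[
p_i-p_i'=\int(G-G')\,dF_i-\int(F_i-F_i')\,dG',
\]
so $|p_i-p_i'|\le2(\delta+\eta)$. Let $\eta\to0$ and exchange the roles of $\Lambda$ and $\Lambda'$ to complete the proof. \qed

\end{document}
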